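# Structured Quasi-Newton Methods with Orthogonality Constraints: Q-Superlinear Convergence without Nondegeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study structured quasi-Newton methods for minimizing a function over matrices with orthonormal columns. Hu, Jiang, Lin, Wen and Yuan proved q-superlinear convergence of such a method. They assume that the iterates converge, that the Hessian is continuous and positive definite at the limit, and that a Dennis–Moré condition holds. Later work on related methods weakens positive definiteness to an error bound. We show that no condition at the limit is needed if the objective is continuously differentiable with a subanalytic gradient. This covers all real-analytic and all $C^1$ semialgebraic objectives. Our method keeps the cheap part of the Hessian, uses a Nyström approximation of the expensive part, and extrapolates both the iterates and the secant data along a regularization path. After a finite initial stage it evaluates one gradient per iteration. From every starting point it either terminates or converges to a stationary point with q-order strictly greater than one. The limit may be non-isolated, the error bound may fail there, and the Hessian may be singular or undefined.

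## 1. Introduction

Our subject is the problem

$$\min_{X\in\mathbb C^{n\times p}}\ f(X)\quad\text{s.t.}\quad X^*X=I_p, \tag{1.1}$$

and its real counterpart. In many applications the Euclidean Hessian splits as

$$\nabla^2 f(X)=\mathcal H^{\rm c}(X)+\mathcal H^{\rm e}(X), \tag{1.2}$$

where $\mathcal H^{\rm c}$ is cheap to apply and $\mathcal H^{\rm e}$ is expensive or unavailable. Hu, Jiang, Lin, Wen and Yuan [8] proposed a regularized method that approximates only $\mathcal H^{\rm e}$. They prove that the gradients tend to zero if $\nabla f$ is Lipschitz (A1) and the Hessian approximations are bounded (A2). Their main result [8, Theorem 3.6] gives q-superlinear convergence when the subproblems are solved accurately enough and

- (B1) the iterates converge to a stationary point $X_*$;
- (B2) $\nabla^2f$ is continuous;
- (B3) the Riemannian Hessian is positive definite at $X_*$;
- (B4) the approximations satisfy the Dennis–Moré condition.

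Conditions (A2), (B1) and (B4) concern the run and are not verified there. Condition (B3) always fails if $f(XQ)=f(X)$ for all unitary $Q$, as in electronic structure calculation.

Later results relax some of these conditions. Tian, Hu, Yao and Li [16] prove q-superlinear convergence of a BFGS method on matrix manifolds at nondegenerate minimizers. Newton-type methods remain superlinear at non-isolated solutions under error bound conditions [9, 13]. For $C^2$ functions near a local minimizer, the Lipschitz error bound is equivalent to the Polyak–Łojasiewicz and Morse–Bott conditions [13]. The most general quasi-Newton result that we know is due to Wang, Fadili and Ochs [19]. For a Lipschitz Hessian, their regularized SR1 method is superlinear if the Łojasiewicz exponent is at most $1/2$. For larger exponents their bound is sublinear.

Beyond that threshold, Newton's method itself is only linearly convergent, as $t^4$ shows. Gradient descent with adaptive steps is nearly linear under fourth-order growth [3]. Superlinear rates are known for tensor methods on uniformly convex functions [4] and for deflation at isolated roots of polynomial systems [10]. Both use derivatives whose order grows with the degeneracy.

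### 1.1. Our contribution

- We construct a structured quasi-Newton method that needs none of (A1), (A2) and (B1)–(B4). Suppose that $f$ is $C^1$ with a subanalytic gradient. For almost every choice of its auxiliary matrices, and from every starting point, the method terminates at a stationary point or converges to one with q-order at least
$$1+\frac1{200\,\bar K\,(m+1)}$$
(Theorem 3.8). Here $m$ bounds the rank of the expensive part, and the dimension of the manifold is always a valid choice. The integer $\bar K$ is independent of the starting point and need not be known.
- The order is measured per gradient evaluation. Accuracy $\delta$ therefore costs $O(\log\log(1/\delta))$ gradients, whatever the Łojasiewicz exponent. To our knowledge, no earlier gradient-only method has a superlinear guarantee on this whole class.
- For smooth Morse–Bott objectives one can arrange $\bar K=2$. For polynomial objectives one can arrange that $\bar K$ depends only on $n$, $p$ and the degree.

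The result has limits. It concerns a new algorithm, since exact Newton steps already fail to be superlinear on this class. Subanalyticity does not follow from (B1)–(B4), although the two methods can be combined (Remark 3.9). Some such hypothesis is to be expected, because bisection is nearly optimal for zeros of general $C^\infty$ functions [14]. Finally, the analysis is asymptotic and assumes exact arithmetic. We do not bound the initial stage, and we report no experiments.

### 1.2. Relation to path-following methods

Extrapolation along a penalty trajectory goes back to Fiacco and McCormick [7]. The closest earlier idea is the power series method of Morgan, Sommese and Wampler [11], which computes singular roots of analytic systems by fitting a fractional power series to a homotopy path. Stoer, Wechs and Mizuno [15] use the square root of the barrier parameter to obtain superlinear convergence on degenerate complementarity problems. Regularity under a generic perturbation is the principle behind probability-one homotopies [2]; see [6] for semialgebraic optimization. The truncated pseudoinverse in our Nyström formula follows [12].

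What is new here is that the secant data are extrapolated as well. No Hessian is computed and no inner iteration is run in the final stage. Each value of the path parameter receives a single gradient, and we show that the position and curvature errors keep each other small.

### 1.3. Organization

Section 2 describes the method and Section 3 proves its convergence. Sections 4 and 5 specialize the result to the two applications treated in [8].

### 1.4. Notation

Let $\mathbb E$ be $\mathbb C^{n\times p}$ or $\mathbb R^{n\times p}$, regarded as a real Euclidean space with $\langle U,V\rangle=\Re\operatorname{tr}(U^*V)$. We write $\|\cdot\|$ for its norm and for operator norms, and ${}^\top$ for adjoints of real-linear maps. Ranks are taken over $\mathbb R$.

The Stiefel manifold $\mathcal M=\{X:X^*X=I_p\}$ has dimension $d\ge1$. The orthogonal projector onto its tangent space $T_X$ is $P_XU=U-X\operatorname{sym}(X^*U)$, where $\operatorname{sym}(S)=(S+S^*)/2$. The map $\pi(U)=U(U^*U)^{-1/2}$ is smooth near $\mathcal M$. Uniformly for $X,Y\in\mathcal M$ and small $U$,

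$$\begin{gathered}\pi(Y+U)=Y+P_YU+O(\|U\|^2),\qquad \|P_X-P_Y\|=O(\|X-Y\|),\\ P_X(X-Y)=X-Y+O(\|X-Y\|^2).\end{gathered} \tag{1.3}$$

Throughout, $f$ is $C^1$ near $\mathcal M$. We put $G=\nabla f|_{\mathcal M}$ and $g(X)=P_XG(X)$. For each $X\in\mathcal M$ we are given a self-adjoint operator $\mathcal H^{\rm c}(X)$ on $\mathbb E$, which may be zero.

## 2. A structured quasi-Newton approach with extrapolation

### 2.1. The regularized subproblem

Fix $A\in\mathbb E$ and define

$$f_\tau(X)=f(X)-\tau\langle A,X\rangle,\qquad g_\tau(X)=P_X\bigl(G(X)-\tau A\bigr).$$

On $\mathcal M$, the function $f_\tau$ differs by a constant from $f+\frac\tau2\|X-A\|^2$. This is the proximal term of [8] with its center held fixed.

Where $G$ is differentiable along $\mathcal M$, the Riemannian Hessian of $f_\tau$ is $H_\tau=\mathcal C_\tau+E$, with

$$\begin{aligned}\mathcal C_\tau(X)[U]&=P_X\Bigl(\mathcal H^{\rm c}(X)[P_XU]-(P_XU)\operatorname{sym}\bigl(X^*(G(X)-\tau A)\bigr)\Bigr),\\ E(X)&=P_X\bigl(DG(X)-\mathcal H^{\rm c}(X)\bigr)P_X .\end{aligned}$$

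The operator $\mathcal C_\tau(X)$ is available at every point where the gradient has been evaluated. Under (1.2), $E=P_X\mathcal H^{\rm e}P_X$ is the expensive part.

Wherever $G$ is $C^1$, the operators $H_\tau$ and $E$ are self-adjoint. At such a point, if $g_\tau(X)=0$, differentiating $g_\tau=P_Xg_\tau$ shows that $Dg_\tau(X)[\xi]=H_\tau(X)[\xi]$ for $\xi\in T_X$.

### 2.2. Secant data and construction of $\mathcal B$

Fix $\Omega_1,\dots,\Omega_m\in\mathbb E$, and let $\Omega:\mathbb R^m\to\mathbb E$ have these columns. Given positive integers $N,K$ and a parameter $\sigma\in(0,1)$, we always write

$$\tau=\sigma^N,\qquad \epsilon=\sigma^K .$$

The method has two kinds of steps. Each evaluates the gradient at one point $X$ and returns one matrix $D$. In both, $U_0$ is an estimate of a zero of $g_\tau$.

**Secant step $i$**, for $1\le i\le m$. With $h=\epsilon^{9/2}$, set

$$X=\pi(U_0+h\Omega_i),\qquad D=\epsilon\bigl(h^{-1}g_\tau(X)-\mathcal C_\tau(X)[\Omega_i]\bigr). \tag{2.1}$$

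This estimates $\epsilon E[\Omega_i]$. A second gradient is unnecessary, because $g_\tau$ vanishes at the other end of the secant. The factor $\epsilon$ compensates for a possible blow-up of $E$.

**Quasi-Newton step.** Let $U_i$ be estimates of $\epsilon E[\Omega_i]$, and put

$$W=[U_1,\dots,U_m]:\mathbb R^m\to\mathbb E,\qquad S=\tfrac12(\Omega^\top W+W^\top\Omega).$$

Form $S^\sharp$ from $S$ by inverting the eigenvalues of modulus greater than $\epsilon^4$ and replacing the others by zero. Set

$$X=\pi(U_0),\qquad \mathcal B=\mathcal C_\tau(X)+\epsilon^{-1}P_XWS^\sharp W^\top P_X . \tag{2.2}$$

Solve $\mathcal B[\xi]=-g_\tau(X)$ for $\xi\in T_X$, and return $D=X+\xi$.

### 2.3. Extrapolation of the stored data

Given $\sigma_0\in(0,1)$, define

$$J=10K,\quad \ell=J(m+1),\quad \rho=(10/9)^{1/\ell},\quad \sigma_{k+1}=\sigma_k^{\rho},\quad \tau_k=\sigma_k^N,\quad\epsilon_k=\sigma_k^K . \tag{2.3}$$

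Let $i(k)=k \bmod (m+1)$. Iteration $k$ is a quasi-Newton step if $i(k)=0$, and secant step $i(k)$ otherwise. Its output is $D^k$.

Only the last $\ell$ outputs are stored. For $k\ge\ell$, each set $I_i^k=\{j: k-\ell\le j<k,\ i(j)=i\}$ has $J$ elements. The inputs of iteration $k$ are the Lagrange extrapolants

$$U_i^k=\sum_{j\in I_i^k}D^j\prod_{l\in I_i^k\setminus\{j\}}\frac{\sigma_k-\sigma_l}{\sigma_j-\sigma_l},\qquad i=0,\dots,m. \tag{2.4}$$

### 2.4. The algorithm

Suitable values of $N$ and $K$ are not known in advance, so the method tries pairs from a prescribed list.

> **Algorithm 1.** Input: $Z\in\mathcal M$, $A$, $\Omega$, and a list $(N_\nu,K_\nu)_{\nu\ge0}$ of pairs of positive integers. For $\nu=0,1,\dots$, run the following *phase*.
>
> 1. Set $(N,K)=(N_\nu,K_\nu)$ and $\sigma_0=2^{-\nu-4}$, and define (2.3).
> 2. *Descent.* Starting from $Z$, apply the Riemannian gradient method with Armijo backtracking to $f_{\tau_0}$ until $\|g_{\tau_0}\|\le\epsilon_0^{11}$. Call the result $Z$.
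> 3. *Filling the memory.* Set $U_0=Z$. Let $\sigma$ decrease through a finite grid from $\sigma_0$ to $\sigma_{\ell-1}$ that contains $\sigma_0,\dots,\sigma_{\ell-1}$ and has mesh at most $\epsilon_\ell^{10}$. At each grid point, let $U_1,\dots,U_m$ be the outputs of the $m$ secant steps, and then replace $U_0$ by the output of the quasi-Newton step. If $\sigma=\sigma_j$, store $D^j=U_{i(j)}$.
> 4. *Main iteration.* For $k=\ell,\ell+1,\dots$, perform iteration $k$ with parameter $\sigma_k$ and inputs (2.4). Let $X^k$ be its evaluation point. Test whether
> $$\|g_{\tau_k}(X^k)\|\le\epsilon_k,\qquad\|X^k-Z\|\le\sqrt{\sigma_0}, \tag{2.5}$$
> and, for $k\ge\ell+2$, whether
> $$\|X^k-X^{k-1}\|\le\|X^{k-1}-X^{k-2}\|^{\sqrt\rho}. \tag{2.6}$$
>
> Abandon the phase if a test fails, if $\pi$ is undefined, or if $\mathcal B$ is singular on $T_X$. Stop the algorithm whenever $g$ is found to vanish at an evaluated point.

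Step 2 is finite. Indeed, for a $C^1$ function on a compact manifold, the gradient norms of the Armijo method tend to zero [1, Theorem 4.3.1 and Corollary 4.3.2]. Any other method with this property may be used in its place.

## 3. Convergence analysis

### 3.1. Global convergence

The tests alone give the following alternative, for any inputs and any $C^1$ objective.

**Theorem 3.1.** *One of the following holds.*

1. *Algorithm 1 stops at a stationary point.*
2. *Every phase is abandoned, and $g(Z)\to0$ along the points produced by Step 2.*
3. *Some phase runs forever, its iterates converge to a stationary point $X_*$, and*
$$\limsup_{k\to\infty}\frac{\|X^{k+1}-X_*\|}{\|X^k-X_*\|^{\sqrt\rho}}\le1,\qquad\text{where}\quad \sqrt\rho\ge1+\frac1{200K(m+1)} . \tag{3.1}$$

*Proof.* Step 2 gives $\|g(Z)\|\le\epsilon_0^{11}+\tau_0\|A\|$, which tends to zero as $\nu\to\infty$. It remains to consider a phase that runs forever.

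Put $\Delta_k=\|X^k-X^{k-1}\|$. By (2.5), $\Delta_{\ell+1}\le2\sqrt{\sigma_0}\le1/2$. By (2.6), the $\Delta_k$ are summable, so $X^k$ has a limit $X_*$. The first test in (2.5) gives $g(X_*)=0$.

No $\Delta_k$ is zero. Otherwise (2.6) would force $X^k=X_*$, and the algorithm would have stopped. Hence $\Delta_{k+1}/\Delta_k\to0$, and so $\|X^k-X_*\|=(1+o(1))\Delta_{k+1}$. Now (2.6) gives the limit in (3.1). The bound on $\sqrt\rho$ follows from $\ln(10/9)>1/10$. ∎

The rest of the section excludes the second case.

### 3.2. The regularization path

We call a set *tame* if it is globally subanalytic, and a map tame if its graph is. We use three standard facts [17, 18].

- **(F1)** Semialgebraic sets and compact subanalytic sets are tame. So is every set defined from tame sets by a first-order formula with real parameters. A tame subset of $\mathbb R$ is a finite union of points and intervals.
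- **(F2)** A tame map on $\mathcal M$ is $C^2$ outside a closed tame set of dimension less than $d$. The boundary in $\mathcal M$ of a tame subset has dimension less than $d$. Tame maps do not increase dimension. A tame family of finite sets indexed by $\tau>0$ consists, for small $\tau$, of the values of finitely many tame maps.
- **(F3)** A tame function of $\tau>0$ is given, for small $\tau$, by a convergent series $\sum_{j\ge j_0}a_j\tau^{j/N}$ with $j_0\in\mathbb Z$ and a positive integer $N$.

**Assumption 3.2.** The maps $G$ and $\mathcal H^{\rm c}$ are tame, and $\operatorname{rank}E(X)\le m$ wherever $G$ is differentiable.

The map $G$ is tame if $f$ is analytic near $\mathcal M$, or is $C^1$ and semialgebraic. The other two requirements can always be met by choosing $\mathcal H^{\rm c}=0$ and $m=d$.

**Definition 3.3.** For given $A$ and $\Omega$, the problem has *type* $(N,K)$ if there are constants $\bar\sigma,c_0>0$ and finitely many $C^\infty$ maps $Y:[0,\bar\sigma]\to\mathcal M$, called *branches*, with the following properties for $0<\sigma\le\bar\sigma$.

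- **(P1)** The points $Y(\sigma)$ are the zeros of $g_\tau$, and $\epsilon\min_Y\|X-Y(\sigma)\|\le\|g_\tau(X)\|$ for all $X\in\mathcal M$.
- **(P2)** $G$ is $C^2$ near $Y=Y(\sigma)$. The operator $H=H_\tau(Y)$ satisfies $\|H\|\le\epsilon^{-1}$ and $\|H\xi\|\ge\epsilon\|\xi\|$ for $\xi\in T_Y$. For $X\in\mathcal M$ with $\|X-Y\|\le\epsilon$,
$$\|g_\tau(X)-H[X-Y]\|\le\epsilon^{-1}\|X-Y\|^2,\qquad\|\mathcal C_\tau(X)-\mathcal C_\tau(Y)\|\le\epsilon^{-1}\|X-Y\| .$$
- **(P3)** The map $\sigma\mapsto\sigma^KE(Y(\sigma))$ extends to a $C^\infty$ map on $[0,\bar\sigma]$. Moreover, $E(Y(\sigma))=E(Y(\sigma))\,\Omega L$ for some $L=L(\sigma):\mathbb E\to\mathbb R^m$ with $\|L\|\le c_0$.
- **(P4)** For each branch, either $g$ vanishes near $Y(0)$, or $\|Y(\sigma)-Y(0)\|/\sigma^\gamma\to a$ as $\sigma\to0$, for some $a>0$ and some integer $1\le\gamma\le K$.

These properties allow arbitrary polynomial ill-conditioning as $\sigma\to0$. They require no second derivative at $Y(0)$.

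**Lemma 3.4.** *Under Assumption 3.2, for almost every $A$ and then for almost every $\Omega$, the problem has some type $(N,K)$.*

*Proof.* *Regular zeros.* By (F2), there is a closed tame set $\Sigma\subset\mathcal M$ of dimension less than $d$ that contains the boundary of $\{g=0\}$ and outside which $G$ and $\mathcal H^{\rm c}$ are $C^2$.

The normal bundle $\mathcal N=\{(X,V):X\in\mathcal M,\ P_XV=0\}$ has the same dimension as $\mathbb E$. Define $\Psi:\mathcal N\to\mathbb E$ by $\Psi(X,V)=g(X)+V$. Let $\mathcal D$ consist of all values of $\Psi$ over $\Sigma$ and all critical values of $\Psi$ over $\mathcal M\setminus\Sigma$. This set is tame. It has measure zero, by (F2) for the first part and by Sard's theorem for the second.

By Fubini's theorem, $\{\tau>0:\tau A\in\mathcal D\}$ has measure zero for almost every $A$. By (F1) it is then finite. Fix such an $A$, and let $\tau$ be so small that $\tau A\notin\mathcal D$. For every $X\in\mathcal M$,

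$$\Psi\bigl(X,\tau(A-P_XA)\bigr)=\tau A+g_\tau(X).$$

Hence each zero $X$ of $g_\tau$ lies outside $\Sigma$, and $D\Psi$ is invertible at the corresponding point of $\mathcal N$. Differentiating the identity shows that $H_\tau(X)$ is injective on $T_X$.

The zeros are therefore isolated, and there are finitely many by compactness. There is at least one, since $f_\tau$ attains its minimum. By (F2), for small $\tau$ they are the values of finitely many tame maps $\tilde Y(\tau)$.

*Polynomial bounds.* Fix a small $\tau$, and consider the inequalities in (P1) and (P2) with $\epsilon$ replaced by a number $\beta\in(0,1]$. Those in (P2) hold for small $\beta$, by Taylor's theorem and injectivity. The inequality in (P1) holds for small $\beta$ near the zeros by injectivity, and elsewhere by compactness. All of them remain true when $\beta$ decreases.

The supremum $\beta(\tau)$ of the valid numbers is thus a positive function, and it is tame by (F1). By (F3), there is a positive integer $\kappa$ such that, for small $\tau$,

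$$\beta(\tau)>\tau^\kappa,\qquad\|E(\tilde Y(\tau))\|\le\tau^{-\kappa}.$$

Each $\tilde Y$ is bounded, so it has a limit $\tilde Y(0)$ by (F3). Increase $\kappa$ so that it is at least the leading exponent of $\tilde Y(\tau)-\tilde Y(0)$ for each $\tilde Y$ that is not constant near zero.

Let $N$ be a common denominator for the expansions (F3) of the entries of all $\tilde Y$ and $E\circ\tilde Y$. Put $K=\kappa N$ and $Y(\sigma)=\tilde Y(\sigma^N)$. Then $\epsilon=\tau^\kappa$, so (P1) and (P2) hold. The maps $Y(\sigma)$ and $\sigma^KE(Y(\sigma))$ are bounded Laurent series in $\sigma$, hence analytic at zero.

A nonconstant branch satisfies the second alternative in (P4). If $Y\equiv Y_0$ is constant, then $g(Y_0)=\tau P_{Y_0}A$ for all small $\tau$, so $g(Y_0)=0$. Since $Y_0\notin\Sigma$, it is an interior point of $\{g=0\}$. This proves (P4).

*The factorization in (P3).* Let $\Pi(\sigma)$ be the orthogonal projector onto the range of $E(Y(\sigma))$. It is tame and bounded, so it converges to a projector $\Pi(0)$. For small $\sigma$ the two have the same rank $r\le m$.

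For almost every $\Omega$, the map $\Pi(0)\Omega$ has rank $r$, simultaneously for all branches. The $r$th singular value of $\Pi(\sigma)\Omega$ then stays away from zero. Thus $L=(\Pi(\sigma)\Omega)^\dagger$ is bounded and $\Pi\Omega L=\Pi$; if $r=0$, then $L=0$. Multiplying by $E=E\Pi$ gives $E\Omega L=E$. ∎

### 3.3. Local convergence

Suppose that the problem has type $(N,K)$, and fix a branch $Y$. The exact values of the stored data are

$$u_0(\sigma)=Y(\sigma),\qquad u_i(\sigma)=\sigma^KE(Y(\sigma))[\Omega_i]\quad(1\le i\le m).$$

They are $C^\infty$ on $[0,\bar\sigma]$. Set

$$c=J2^{J-1}+\max_{0\le i\le m}\ \max_{[0,\bar\sigma]}\|u_i^{(J)}\| .$$

Constants in $O(\cdot)$ may depend on the problem and on $A,\Omega,N,K$. They do not depend on $\sigma$, $\sigma_0$, $k$ or the starting point.

**Lemma 3.5.** *Let $\sigma_0\le\bar\sigma$, $\sigma_0^{\rho-1}\le1/2$ and $k\ge\ell$. If $\|D^j-u_i(\sigma_j)\|\le\eta$ for all $j\in I_i^k$, then*

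$$\|U_i^k-u_i(\sigma_k)\|\le c\max\{\eta,\epsilon_k^9\}.$$

*Proof.* Each $\sigma_{j+1}$ is at most $\sigma_j/2$. For distinct $j,l\in I_i^k$ we therefore have $|\sigma_j-\sigma_l|\ge\sigma_l/2$, while $|\sigma_k-\sigma_l|\le\sigma_l$. Every weight in (2.4) thus has modulus at most $2^{J-1}$, and the data errors contribute at most $J2^{J-1}\eta$.

All nodes are at most $\sigma_{k-\ell}=\sigma_k^{9/10}$. Apply the Lagrange remainder formula to $\langle V,u_i\rangle$ for unit $V\in\mathbb E$. It bounds the error for exact data by $\max\|u_i^{(J)}\|\,\sigma_k^{9J/10}$, and $\sigma_k^{9J/10}=\epsilon_k^9$. ∎

**Lemma 3.6.** *Let $\sigma$ be sufficiently small and $\|U_0-u_0(\sigma)\|\le c\epsilon^9$.*

*(a) Secant step $i$ is well defined and returns $D=u_i(\sigma)+O(\epsilon^{9/2})$.*

*(b) If also $\|U_i-u_i(\sigma)\|\le\epsilon^4$ for $1\le i\le m$, then the quasi-Newton step is well defined and returns $D=u_0(\sigma)+O(\epsilon^{11})$.*

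*In both cases the evaluation point satisfies $X=Y(\sigma)+O(\epsilon^{9/2})$ and $g_\tau(X)=O(\epsilon^{7/2})$.*

*Proof.* Write $Y=Y(\sigma)$, $H=H_\tau(Y)$ and $E=E(Y)$.

(a) Since $\epsilon^9=h^2$, (1.3) gives $X-Y=hP_Y\Omega_i+O(h^2)$. By (P2) and $HP_Y=H$,

$$h^{-1}g_\tau(X)=H[\Omega_i]+O(h/\epsilon),\qquad \mathcal C_\tau(X)[\Omega_i]=\mathcal C_\tau(Y)[\Omega_i]+O(h/\epsilon).$$

Subtracting and multiplying by $\epsilon$ gives $D=\epsilon E[\Omega_i]+O(h)$.

(b) Put $t=\epsilon^4$ and $\Gamma=\epsilon\,\Omega^\top E\Omega$. The identity $E=E\Omega L$ and its adjoint give

$$\epsilon E\Omega=L^\top\Gamma,\qquad\epsilon E=L^\top\Gamma L .$$

By hypothesis $W=\epsilon E\Omega+O(t)$. Hence $S=\Gamma+O(t)$, and $W=L^\top S+R$ with $R=O(t)$. The definition of $S^\sharp$ gives

$$\|S^\sharp\|\le1/t,\qquad\|SS^\sharp\|\le1,\qquad\|SS^\sharp S-S\|\le t .$$

Since $L$ is bounded, it follows that

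$$\begin{aligned}WS^\sharp W^\top&=L^\top SS^\sharp SL+L^\top SS^\sharp R^\top+RS^\sharp SL+RS^\sharp R^\top\\&=L^\top SL+O(t)=\epsilon E+O(t).\end{aligned}$$

We have $X-Y=O(\epsilon^9)$, and $\|E\|=O(\epsilon^{-1})$ by (P3). Together with (1.3), (2.2) and (P2), this gives

$$\|\mathcal B-H\|=O(\epsilon^3).$$

For $\zeta\in T_X$, (P2) gives $\|H\zeta\|\ge\epsilon\|P_Y\zeta\|\ge\epsilon(1-O(\epsilon^9))\|\zeta\|$. Thus $\mathcal B$ is invertible on $T_X$, and its inverse has norm at most $2/\epsilon$.

Now take $\zeta=P_X(X-Y)=X-Y+O(\epsilon^{18})$. By (P2), $g_\tau(X)=H\zeta+O(\epsilon^{17})$. Therefore

$$\mathcal B[\xi+\zeta]=(\mathcal B-H)[\zeta]+O(\epsilon^{17})=O(\epsilon^{12}).$$

It follows that $D-Y=\xi+\zeta+O(\epsilon^{18})=O(\epsilon^{11})$.

In both cases the bound on $X-Y$ has been shown, and the bound on $g_\tau(X)$ follows from it by (P2). ∎

**Theorem 3.7.** *Suppose that the problem has type $(N,K)$. There is $\hat\sigma>0$ such that no phase using this pair with $\sigma_0\le\hat\sigma$ is abandoned, whatever its starting point.*

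*Proof.* We reduce $\hat\sigma$ finitely many times. As there are finitely many branches, one value serves for all of them.

By Step 2 and (P1), some branch satisfies $\|Z-Y(\sigma_0)\|\le\epsilon_0^{10}$. In particular, $Z=Y(0)+O(\sigma_0)$. If $g$ vanishes near $Y(0)$, the algorithm stops at $Z$. So assume the second alternative in (P4).

Let $c_1$ be the constant in Lemma 3.6(a). We claim that, as long as the phase runs, all steps are well defined and

$$\|D^j-u_{i(j)}(\sigma_j)\|\le\begin{cases}\epsilon_j^{10},& i(j)=0,\\ c_1\epsilon_j^{9/2},& i(j)\ne0.\end{cases} \tag{3.2}$$

*Step 3.* Suppose that $\|U_0-Y(\sigma)\|\le\epsilon^9$ on arrival at a grid point $\sigma$. This is true at $\sigma_0$. By Lemma 3.6(a), the secant outputs have errors at most $c_1\epsilon^{9/2}\le\epsilon^4$. By Lemma 3.6(b), the new $U_0$ has error at most $\epsilon^{10}$.

The next grid point $\sigma'$ satisfies $\sigma-\sigma'\le(\sigma')^{10K}$, and so $\sigma\le2\sigma'$. Since $Y$ is Lipschitz,

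$$\|U_0-Y(\sigma')\|=O\bigl((\sigma')^{10K}\bigr)\le(\sigma')^{9K}.$$

Induction along the grid proves (3.2) for $j<\ell$.

*Step 4.* Let $k\ge\ell$, and assume (3.2) for $j<k$. Every stored index satisfies $\epsilon_j\le\epsilon_k^{9/10}$. Lemma 3.5 gives

$$\|U_0^k-u_0(\sigma_k)\|\le c\epsilon_k^9,\qquad \|U_i^k-u_i(\sigma_k)\|=O(\epsilon_k^{81/20})\le\epsilon_k^4\quad(i\ge1).$$

These are the hypotheses of Lemma 3.6, which yields (3.2) for $j=k$. This proves the claim.

*The tests.* Lemma 3.6 also gives $g_{\tau_k}(X^k)=O(\epsilon_k^{7/2})$ and $X^k=Y(\sigma_k)+O(\epsilon_k^{9/2})$. Hence $X^k-Z=O(\sigma_0)$, and (2.5) holds. Since $\gamma\le K$, (P4) gives

$$\|X^k-Y(0)\|=(a+o(1))\,\sigma_k^\gamma ,$$

where $o(1)$ tends to zero with $\sigma_0$, uniformly in $k$. Also $\sigma_k/\sigma_{k-1}\le\sigma_0^{\rho-1}$, so $\|X^k-X^{k-1}\|=(a+o(1))\sigma_{k-1}^\gamma$. Consequently

$$\frac{\|X^k-X^{k-1}\|}{\|X^{k-1}-X^{k-2}\|^{\sqrt\rho}}=O\Bigl(\sigma_{k-2}^{\gamma(\rho-\sqrt\rho)}\Bigr)\le1$$

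for small $\sigma_0$. This is (2.6). ∎

We can now prove the main result.

**Theorem 3.8.** *Let $f$ be $C^1$ and let Assumption 3.2 hold. Suppose that every pair of positive integers occurs infinitely often in the list $(N_\nu,K_\nu)$. For almost every $A$, and then almost every $\Omega$, there is an integer $\bar K$ such that one of the following holds for each starting point.*

1. *Algorithm 1 stops at a stationary point after finitely many evaluations.*
2. *After finitely many evaluations it remains in Step 4, where it evaluates only the gradient at $X^k$ in iteration $k$. The whole sequence $X^k$ converges to a stationary point $X_*$, and*
$$\limsup_{k\to\infty}\frac{\|X^{k+1}-X_*\|}{\|X^k-X_*\|^{\,1+1/(200\bar K(m+1))}}\le1 .$$

*In particular, convergence is finite or q-superlinear. Reaching $\|X^k-X_*\|\le\delta$ takes $O(\bar K(m+1)\log\log(1/\delta))$ gradients, plus a number independent of $\delta$.*

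*Proof.* By Lemma 3.4, the problem has a type $(N,K)$. Take $\hat\sigma$ from Theorem 3.7. Choose $\nu_*$ with $(N_{\nu_*},K_{\nu_*})=(N,K)$ and $2^{-\nu_*-4}\le\hat\sigma$. This index does not depend on the starting point.

Phase $\nu_*$, if reached, is not abandoned. Each abandoned phase uses finitely many evaluations. So the algorithm either stops or remains in Step 4 of a phase $\nu\le\nu_*$. Theorem 3.1 gives the rate with $\bar K=\max_{\nu\le\nu_*}K_\nu$. The evaluation count follows by iterating (2.6). ∎

**Remark 3.9.** The proof allows each phase to start anywhere. One may therefore run the method of [8], launch phases from its iterates infinitely often, and discard those that are abandoned. If all are abandoned, the retained iterates are exactly those of [8]. The combination thus converges finitely or q-superlinearly under either set of hypotheses, although discarded phases cost extra gradients.

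## 4. Morse–Bott objectives and the linear eigenvalue problem

If a type is known, the list can be taken constant. Theorems 3.1 and 3.7 then give the conclusion of Theorem 3.8 with $\bar K=K$.

Call $f$ *Morse–Bott* if its stationary set on $\mathcal M$ is a finite disjoint union of compact connected submanifolds whose tangent spaces are the kernels of the Riemannian Hessian.

**Theorem 4.1.** *Let $f$ and $\mathcal H^{\rm c}$ be $C^\infty$, and let $f$ be Morse–Bott. Suppose that $m=d$ or that Assumption 3.2 holds. For almost every $A$, and then almost every $\Omega$, the problem has type $(1,2)$. With this constant list, Algorithm 1 terminates or converges with q-order at least $1+1/(400(m+1))$ from every starting point.*

*Proof.* Put $\varphi(X)=\langle A,X\rangle$. By Sard's theorem, for almost every $A$ the restriction of $\varphi$ to each stationary submanifold has only nondegenerate critical points. The normal spaces of $\mathcal M$ over a submanifold of dimension less than $d$ form a null set. We may therefore also assume that $P_XA\ne0$ on every stationary submanifold of dimension less than $d$.

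Near a stationary point, choose coordinates $(u,v)$ in which the stationary set is $\{v=0\}$. Then $f_v=Q(u,v)v$ with $Q$ smooth and invertible, and $f_u$ vanishes to second order in $v$. Hence $f_u=Rf_v$ for a smooth matrix $R$ with $R(u,0)=0$. Define

$$F_\tau=(F^1,F^2)=(f_v-\tau\varphi_v,\ \varphi_u-R\varphi_v).$$

The partial derivatives of $f_\tau$ in $v$ and $u$ are $F^1$ and $RF^1-\tau F^2$. So for small $\tau>0$, the maps $g_\tau$ and $F_\tau$ have the same zeros, and $\tau\|F_\tau\|=O(\|g_\tau\|)$.

The zeros of $F_0$ are the critical points of $\varphi$ on $\{v=0\}$. There its Jacobian is block triangular, with invertible diagonal blocks $Q$ and $\varphi_{uu}$. The implicit function theorem gives a smooth branch $Y(\tau)$ through each such point, with $\|X-Y(\tau)\|=O(\|F_\tau(X)\|)$ nearby.

Near any other stationary point, $\|F_\tau\|$ stays away from zero for small $\tau$. Near a nonstationary point, $\|g_\tau\|$ does. By compactness there is $c_2>0$ such that

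$$\|g_\tau(X)\|\ge c_2\tau\min_Y\|X-Y(\tau)\|\qquad\text{for all }X\in\mathcal M .$$

Letting $X\to Y(\tau)$ gives $\|H\xi\|\ge c_2\tau\|\xi\|$ on the tangent space. With $\epsilon=\tau^2$, these bounds and smoothness give (P1), (P2) and the first part of (P3).

The factorization in (P3) follows as in Lemma 3.4. When $m=d$, use $\Pi(\tau)=P_{Y(\tau)}$, which needs no tameness.

If $Y(0)$ lies on a stationary submanifold of dimension $d$, then $g$ vanishes near it. Otherwise, differentiating $g(Y(\tau))=\tau P_{Y(\tau)}A$ at zero shows that $Y'(0)\ne0$. Thus (P4) holds with $\gamma=1$. ∎

Consider the real eigenvalue problem $f(X)=\frac12\operatorname{tr}(X^*(M_{\rm c}+M_{\rm e})X)$, with $M_{\rm c}$ and $M_{\rm e}$ symmetric. Its stationary points are the orthonormal bases of invariant subspaces. The kernel of the Hessian consists of changes of basis and rotations within eigenspaces, so $f$ is Morse–Bott even without a spectral gap. Theorem 4.1 applies with $\mathcal H^{\rm c}[U]=M_{\rm c}U$ and any $m\ge\min\{d,\ p\operatorname{rank}M_{\rm e}\}$.

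## 5. Electronic structure calculation

The discretized Kohn–Sham and Hartree–Fock energies in [8] consist of a polynomial of degree four and an exchange-correlation term. For a local functional, that term is $\sum_i e_{\rm xc}(\varrho_i)$, with density $\varrho=\operatorname{diag}(XX^*)$.

Theorem 3.8 applies whenever $e_{\rm xc}$ is $C^1$ and tame on $[0,2]$. An example is Dirac exchange [5], a multiple of $\varrho^{4/3}$. No spectral gap or stability condition is required.

Degeneracy beyond unitary invariance already occurs with two sites. For real $X=(\cos\theta,\sin\theta)^\top$,

$$f(X)=-x_1x_2-\tfrac12(\varrho_1^2+\varrho_2^2)=\sin^4(\theta-\pi/4)-\tfrac34 .$$

At the minimizers the Hessian is zero and the Łojasiewicz exponent is $3/4$. Newton's method converges linearly with ratio $2/3$. Neither (B3) nor the Lipschitz error bound holds, but Theorem 3.8 applies.

For polynomial energies, the order can be made independent of the coefficients.

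**Corollary 5.1.** *For all $n,p,q$ there is a pair $(N,K)$ with the following property. Let $f$ and $\mathcal H^{\rm c}$ be polynomials of degree at most $q$ in the real coordinates of $X$, with $\operatorname{rank}E\le m$. Then the problem has type $(N,K)$ for almost every $A$ and then almost every $\Omega$.*

*Proof.* In Lemma 3.4, $N$ and $\kappa$ are determined by the expansions of $\beta(\tau)$ and of the entries of $\tilde Y(\tau)-\tilde Y(0)$ and $E(\tilde Y(\tau))$. For small $\tau$, the graph of each such function lies in a planar set with finite fibers over $\tau$. That set is defined by a first-order polynomial formula whose size and degrees depend only on $n,p,q$.

By quantifier elimination, each function satisfies a nonzero polynomial equation in $\tau$ and its own value, of degree at most some $b=b(n,p,q)$. By the Newton–Puiseux theorem, its expansion has denominator at most $b$. If the function is nonzero, its leading exponent lies in $[-b,b]$. We may therefore take $N=b!$, $\kappa=b+1$ and $K=(b+1)!$. ∎

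## 6. Conclusion

For $C^1$ objectives with a subanalytic gradient, a structured quasi-Newton method can converge globally and q-superlinearly with no assumption on the limit point or on the generated sequence. The proof rests on two properties of a generic regularization path. Its conditioning deteriorates only polynomially, and both the path and its scaled Hessian are analytic in a root of the regularization parameter.

Three questions remain open here: whether the order must deteriorate with the singularity, how to bound the initial stage, and how to implement the extrapolation stably in finite precision.
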